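# When Mixing Time Multiplies the Number of Arms: Minimax Pseudo-Regret for Contextual Bandits with Known Latent State Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Nelson et al. [2022] reduce a bandit with a hidden Markov state to a linear bandit whose features are the posterior beliefs given the contexts. We determine how far guarantees for this problem can be improved, for a known hidden Markov model, rewards in $[0,1]$, and pseudo-regret against the oracle that acts on these beliefs.

Suppose there are $K$ arms and $Z$ states, the beliefs span $d$ dimensions, and the minimal mixing rate is at least $1/\tau$, with $\tau\ge2$. If $d\ge80\log K$ and $Z\ge5d\tau\log\tau$, then at every horizon $T$ the minimax pseudo-regret is, up to logarithms in $KZT$,
$$\min\Big\{T,\ \sqrt{d\tau T}+\min\big\{(Kd)^{1/3}T^{2/3},\ \sqrt{Kd\tau T}\big\}\Big\}.$$
There are thus two different square-root regimes, joined by a $T^{2/3}$ regime. For every $Z\ge16$ and $T\ge K^5Z\tau^5$, we also prove a lower bound of order $\sqrt{KZ\tau T}$, which is tight up to logarithms. It rests on a twelve-state chain in which changing a reward mean imitates a small shift in time.

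## 1 INTRODUCTION

When contexts and rewards are driven by a hidden Markov chain, each arm's expected reward given the contexts is linear in the belief over the current state. Nelson et al. [2022] use this to run linear bandit algorithms on beliefs. The regression residuals stay correlated while the latent state persists, and their guarantees pay for this through the minimal mixing rate $\gamma$. The squared estimation error is of order $1/(\gamma T)$ and the regret is of order $\sqrt{T/\gamma}$, with further problem-dependent factors.

One might expect much of this price to be avoidable. The dynamics are known, so an agent can try to infer the state from its rewards and subtract its effect. The agent can also test many arms during one stay in a state. This suggests that $K$ and $\tau=1/\gamma$ should add, as they do when $\tau$ is a feedback delay [Cesa-Bianchi et al., 2016].

We show that, for pseudo-regret at long horizons, they multiply. A persistent belief can make all but two arms expensive for a whole mixing time. The agent must then either pay to test expensive arms or accept one effective sample per mixing time. Under the size conditions in the abstract, the better of these two options is minimax optimal up to logarithms (Theorem 1). The long-horizon lower bound needs only a constant number of states (Theorem 2). A factor $1/\gamma$ remains necessary in an example with a margin condition and nonsingular design matrices, whose eigenvalues depend on $\gamma$ (Theorem 3).

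## 2 RELATED WORK

**Latent state dynamics.** Li and Stoltz [2026] study the same pseudo-regret with unknown dynamics and a more general reward model, and obtain $\tilde O(T^{7/8})$. They also separate this model from a simpler one, in which rewards are generated from the belief itself and linear bandit theory applies directly. Buyukkalayci et al. [2026] treat Markovian contexts that are fully observed. We know of no earlier lower bound for the model of Nelson et al. that involves the mixing rate.

**Dependent noise.** Abélès et al. [2025] prove regret $\tilde O(\tau p\sqrt T)$ for $p$-dimensional linear bandits with geometrically mixing noise and oblivious decision sets. The corresponding dimension here is $p=Kd$. Bresler et al. [2020] show that agnostic regression on Markovian data has minimax excess risk of order $\tau d/T$, up to logarithms. Their lower bound compares different chains. In our setting the chain is known, only reward means may change, and the agent can switch arms adaptively to expose the change.

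**Techniques.** Our lower bounds use the methods of Assouad and Le Cam [Tsybakov, 2009]. The exponent $2/3$ is familiar from learning with paid observations [Seldin et al., 2014], and a $\log T$ lower bound under a margin condition is known for i.i.d. contexts [Goldenshluger and Zeevi, 2013]. Our upper bound combines blocking [Yu, 1994], interleaved learners [Weinberger and Ordentlich, 2002], and the layered elimination of Auer [2002] and Chu et al. [2011]. The main new ingredients are the hard instances of Appendix A.

## 3 PROBLEM SETTING AND RESULTS

### 3.1 SETTING

A latent chain $z_t$ has at most $Z$ states and transition probabilities $\phi_{z',z}=\mathbb P(z_{t+1}=z'\mid z_t=z)$. Its minimal mixing rate [Boyen and Koller, 1998] is
$$\gamma_\phi=\min_{z,z'}\sum_{y}\min(\phi_{y,z},\phi_{y,z'}).$$
State $z_t$ emits a context $x_t$ and rewards $r_t(a)\in[0,1]$ with means $\mu^{(a)}_{z_t}$, for $a=1,\dots,K$. All emissions are independent given the states. The agent sees $x_t$, chooses $a_t$, and sees $r_t(a_t)$. It knows the horizon, the initial law, the transitions and the context distributions, but not $\mu$.

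Let $p_t=\mathbb P(z_t=\cdot\mid x_{1:t})$. The *belief dimension* is the dimension of the smallest linear space $V$ that almost surely contains every $p_t$. It is the feature dimension of the linearized bandit, and is at most $Z$. The pseudo-regret is
$$\mathcal R(T)=\sum_{t=1}^T\mathbb E\Big[\max_a p_t^\top\mu^{(a)}-p_t^\top\mu^{(a_t)}\Big].\tag{1}$$
This is the quantity bounded by Nelson et al. [2022, Eq. (D.31)].

Let $\mathcal R^\star(K,d,Z,\gamma,T)$ be the supremum, over known models with at most $Z$ states, belief dimension at most $d$ and $\gamma_\phi\ge\gamma$, of the minimax value of (1) over policies and reward distributions. Throughout, $K\ge2$, $0<\gamma\le1/2$ and $\tau=1/\gamma$. Logarithms are natural, $\Lambda=\log(KZT)$, and $c,C$ denote positive absolute constants.

### 3.2 MAIN RESULTS

**Theorem 1.** *Let*
$$\Gamma=\min\Big\{T,\ \sqrt{d\tau T}+\min\big\{(Kd)^{1/3}T^{2/3},\sqrt{Kd\tau T}\big\}\Big\}.$$
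*For all parameter values, $\mathcal R^\star\le C\Lambda^{3/2}\Gamma$. If $d\ge80\log K$ and $Z\ge5d\tau\log\tau$, then $\mathcal R^\star\ge c\Gamma$ for every $T\ge1$.*

Up to constants, $\Gamma$ has four regimes.

| Horizon | Rate |
|---|---|
| $T\le d\max\{K,\tau\}$ | $T$ |
| $d\tau\le T\le d\tau^3/K^2$ (when $\tau>K$) | $\sqrt{d\tau T}$ |
| $d\max\{K,\tau^3/K^2\}\le T\le Kd\tau^3$ | $(Kd)^{1/3}T^{2/3}$ |
| $T\ge Kd\tau^3$ | $\sqrt{Kd\tau T}$ |

The instances for Theorem 1 have more states than belief dimensions. The next result is in terms of the number of states alone.

**Theorem 2.** *(i) If $Z\ge16$ and $T\ge K^5Z\tau^5$, then $\mathcal R^\star(K,Z,Z,\gamma,T)\ge c\sqrt{KZ\tau T}$.*

*(ii) If $Z\ge80\log K$, then for every $T\ge1$,*
$$\mathcal R^\star(K,Z,Z,\gamma,T)\ge c\min\Big\{T,\ \sqrt{Z\tau T}+\min\big\{(KZ)^{2/5}T^{3/5},\sqrt{KZ\tau T}\big\}\Big\}.$$

The upper bound in Theorem 1 matches part (i) up to logarithms. It matches part (ii) when $T\ge KZ\tau^5$ and when $T\le Z\max\{K,\tau^3/K^2\}$.

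The bounds of Nelson et al. are finite when near-ties between arms have bounded density and the matrices
$$\bar B^{(a)}=\lim_{t\to\infty}\mathbb E\big[\mathbf 1(a\text{ is optimal at }p_t)\,p_tp_t^\top\big]$$
are positive definite. The next example has both properties and does not depend on the horizon.

**Theorem 3.** *For every $\gamma\le1/2$ there is a model with $Z=16$, $K=2$ and $\gamma_\phi\ge\gamma$, and a family of reward means indexed by $\theta\in[1/4,3/4]$, with the following properties.*

*(i) For every $\theta$, both $\bar B^{(a)}$ are positive definite, and $\mathbb P(|p_t^\top(\mu^{(1)}-\mu^{(2)})|\le\epsilon)\le8\epsilon$ for all $t$ and $\epsilon>0$.*

*(ii) On average over uniform $\theta$, every policy and every estimator $\hat\mu_t$ based on the first $t$ rounds satisfy*
$$\mathbb E\big(p_t^\top(\hat\mu_t-\mu^{(1)})\big)^2\ge\frac c{\gamma t}\quad(t\ge2\tau^3),\qquad \mathcal R(T)\ge\frac c\gamma\log(\gamma^3T)\quad(T\ge9\tau^3).$$

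All three lower bounds use Bernoulli rewards.

## 4 DISCUSSION

The results concern (1). An agent that uses very recent rewards to track the state can collect more reward than the belief oracle, and we claim no lower bound on realized regret for such an agent. If rewards arrive with a delay between $\ell$ and $2\ell$, where $\ell=\lceil3\tau\Lambda\rceil$, then expected realized regret and (1) differ by at most $1$. Theorems 1 and 2 then hold for realized regret up to this additive term (Appendix B.1).

Three cases are not settled. For $d=Z$ at intermediate horizons, our exponents are $3/5$ from below and $2/3$ from above. For $d<80\log K$, we do not give the rate at all horizons. Finally, the eigenvalues in Theorem 3 depend on $\gamma$, so that theorem does not exclude better bounds when they are bounded below independently of $\gamma$.

## A DERIVATION OF THE LOWER BOUNDS IN THEOREMS 1 AND 2

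The derivation has four steps.

- Appendix A.1 builds a model in which each belief leaves only two arms competitive. The unknown parameters sit in small chains that we call gadgets.
- Appendix A.2 converts an information bound for one gadget into a regret bound.
- Appendices A.3 and A.4 construct the gadgets.
- Appendix A.5 chooses the parameters.

We repeatedly use $D_{KL}\le\chi^2$, the chain rule, and the fact that revealing extra variables cannot decrease $D_{KL}$. In particular, two Bernoulli laws with means in $[1/4,3/4]$ at distance $h$ have divergence at most $16h^2/3$.

### A.1 A FAMILY OF HARD INSTANCES

Fix $g\in[\gamma,1/2]$ and positive integers $k\le K/2$ and $J$. Put $M=kJ$. The arms form $k$ pairs, each with a *risky* and a *safe* arm. Any remaining arms always pay zero.

**Selector.** A selector with $m$ states and gap $\Delta\le1$ consists of distributions $u_1,\dots,u_k$ on $m$ points and vectors $v_1,\dots,v_k\in[0,1]^m$ such that $u_a^\top(v_a-v_b)\ge\Delta$ whenever $b\ne a$. For $k=1$, one state suffices.

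**Lemma A.1.** *Selectors exist with $(m,\Delta)=(2,k^{-2})$ and with $(m,\Delta)=(2\lceil8\log K\rceil,1/4)$.*

*Proof.* For the first, take $y_a=a/k$, $u_a=(y_a,1-y_a)$ and $v_a=(1-(1-y_a)^2,\,1-y_a^2)$. Then $u_a^\top(v_a-v_b)=(y_a-y_b)^2$.

For the second, let $n=\lceil8\log K\rceil$. By Hoeffding's inequality, a Hamming ball of radius $n/4$ contains at most $2^ne^{-n/8}\le2^n/K$ binary words. Greedy selection therefore gives $k$ words at pairwise distance greater than $n/4$. Take the (position, bit) pairs as states. Let $v_a$ indicate the $n$ pairs that occur in word $a$, and set $u_a=v_a/n$. □

**Gadget.** A gadget is a finite Markov chain with an initial law and two vectors of Bernoulli means, indexed by $\sigma=\pm1$. We use $J$ disjoint copies of one gadget.

**Dynamics.** An *episode* starts in round 1, and independently with probability $g$ in each later round. At its start, a uniform label $(a,j)\in[k]\times[J]$ is drawn and shown as the context. With probability $1/2$, the state is drawn from $u_a$ and stays fixed during the episode. Otherwise, copy $j$ of the gadget runs from its initial law. All other contexts in the episode are blank. The *age* $n_t$ is the position of round $t$ in its episode, starting from 1.

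To write this as a hidden Markov model, give each possible starting state a duplicate that is used only at age 1. A duplicate emits a label from the conditional law of the label given that starting state. Every other state emits a blank. From every state the chain restarts from the same law with probability $g$, so $\gamma_\phi\ge g$.

**Rewards.** The unknown parameter is $\omega\in\{\pm1\}^{k\times J}$. On selector states, both arms of pair $b$ have mean vector $v_b$. On copy $j$ of the gadget, safe arms have mean $1/2$, and risky arm $b$ has the mean vector indexed by $\omega_{b,j}$.

We require two properties of the gadget, with parameters $\epsilon>0$ and $W\ge1$ and absolute constants $c_0,C_0>0$.

**Condition A.2.** *At age $n$, the mean vector indexed by $\sigma$ has expectation $\frac12+\sigma\epsilon w(n)$, where $0\le w\le1$ and $\mathbb E\,w(n_t)\ge c_0$ for all $t\ge7/g$.*

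**Condition A.3.** *Consider any policy during one episode of geometric length spent in a copy of the gadget. Let $N_b$ count its pulls of risky arm $b$, and let $N_{-b}$ count its pulls of all other risky arms. If $P$ is the law of the episode's observations, and $P'$ is the law after the sign of arm $b$ is flipped, then*
$$D_{KL}[P\|P']\le C_0\epsilon^2\min\big\{W\,\mathbb E_PN_b,\ 1+W\,\mathbb E_PN_{-b}\big\}.\tag{A.1}$$

The second term in the minimum is the important one. However often arm $b$ is pulled, the episode is worth a single sample unless other risky arms are pulled too.

### A.2 FROM INFORMATION TO REGRET

**Lemma A.4.** *There is a constant $c_1\in(0,1/4]$, depending only on $c_0$ and $C_0$, with the following property. Suppose $T\ge16M/g$, and either $k=1$ or $T\ge MW^2/(\Delta^2g^3)$. If Conditions A.2 and A.3 hold with $\epsilon=c_1\sqrt{M/(gT)}$, then every policy satisfies*
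$$\max_\omega\mathcal R_\omega(T)\ge c\sqrt{MT/g}.$$

*Proof.* We may assume $\mathcal R_\omega(T)\le\epsilon T$ for all $\omega$, since otherwise the claim holds. We have $\epsilon\le1/16$. When $k\ge2$, we also have $\epsilon\le c_1\Delta g/W\le\Delta/2$.

**Reward gaps.** At label $(a,j)$ and age $n$, safe arm $b$ has expected reward $\frac12u_a^\top v_b+\frac14$ under the belief. Risky arm $b$ has this value plus $\frac12\omega_{b,j}\epsilon w(n)$.

Hence every arm in a pair $b\ne a$ has gap at least $(\Delta-\epsilon)/2\ge\Delta/4$. Call risky arm $a$ *correct* if $\omega_{a,j}=1$, and call safe arm $a$ correct otherwise. The correct arm is optimal, and every other arm has gap at least $\epsilon w(n)/2$.

Let $N$ count the pulls of risky arms outside the announced pair. If $k=1$, then $N=0$. Otherwise $\mathbb E_\omega N\le4\epsilon T/\Delta$. In both cases,
$$W\,\mathbb E_\omega N\le gT.\tag{A.2}$$

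**Total information.** Let $P_\omega$ be the law of the history, and let $\omega^\lambda$ be $\omega$ with coordinate $\lambda$ flipped. Reveal at the start of each episode whether it uses the gadget, and apply the chain rule over episodes. Complete the last episode by playing a safe arm after round $T$.

Selector episodes contribute nothing. In a gadget episode with label $(a,j)$, only the coordinates $(b,j)$ matter. Use the second bound in (A.1) for $b=a$ and the first for $b\ne a$. These contributions sum to at most $C_0\epsilon^2(1+2W\,\mathbb EN_{-a})$. The expected number of episodes is at most $2gT$, so (A.2) gives
$$\frac1M\sum_\lambda D_{KL}[P_\omega\|P_{\omega^\lambda}]\le\frac{4C_0\epsilon^2gT}M=4C_0c_1^2.$$
Let $\delta_{\omega,\lambda}$ be the total variation distance between $P_\omega$ and $P_{\omega^\lambda}$. By the inequalities of Pinsker and Jensen, its average $\bar\delta$ over $(\omega,\lambda)$ is at most $c_1\sqrt{2C_0}$.

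**Averaging.** Let $X_\lambda$ be the sum of $w(n_t)$ over rounds whose episode has label $\lambda$. Labels are independent of ages, so $\mathbb EX_\lambda\ge c_0T/(2M)$. Two rounds $s,t$ both have label $\lambda$ with probability at most $M^{-2}+(1-g)^{|t-s|}/M$. Therefore
$$\mathbb EX_\lambda^2\le\frac{T^2}{M^2}+\frac{2T}{gM}\le\frac{2T^2}{M^2}.$$

Let $Y_{\omega,\lambda}$ be the sum of the gaps, under $\omega$, of the arms played in those rounds. No arm is correct there for both $\omega$ and $\omega^\lambda$. So $Y_{\omega,\lambda}+Y_{\omega^\lambda,\lambda}\ge\epsilon X_\lambda/2$ on every history. By Cauchy–Schwarz,
$$\mathbb E_\omega Y_{\omega,\lambda}+\mathbb E_{\omega^\lambda}Y_{\omega^\lambda,\lambda}\ge\frac\epsilon2\int X_\lambda\min(dP_\omega,dP_{\omega^\lambda})\ge\frac\epsilon2\Big(\mathbb EX_\lambda-\sqrt{\delta_{\omega,\lambda}\,\mathbb EX_\lambda^2}\Big).$$
Summing over $\lambda$ and averaging over $\omega$ gives
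$$2\max_\omega\mathcal R_\omega(T)\ge\frac{\epsilon T}2\Big(\frac{c_0}2-\sqrt{2\bar\delta}\Big).$$
For small enough $c_1$, the right side is at least $c_0\epsilon T/8$. □

### A.3 TWO STATIC GADGETS

In both gadgets of this section, the state stays fixed during the episode. Each copy therefore contributes two belief dimensions, one for age 1 and one for later ages.

**Lemma A.5 (coin).** *For $k=1$ and $\epsilon\le1/4$, a three-state gadget satisfies both conditions with $W=1$.*

*Proof.* Use initial probabilities $(\frac12-\epsilon,\,2\epsilon,\,\frac12-\epsilon)$ and means $(1,\mathbf 1(\sigma=1),0)$, so that $w=1$. All risky pulls in an episode return the same $\mathrm{Bernoulli}(\frac12+\sigma\epsilon)$ bit. The divergence is at most $22\epsilon^2\,\mathbb P(N_1\ge1)$. □

The coin fails for several pairs, because two risky arms with opposite signs identify the middle state. The next gadget limits what such a comparison can reveal.

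**Lemma A.6 (dial).** *For any $k$ and $\epsilon\le1$, a static gadget with at most $5g^{-1}\log(1/g)$ states satisfies both conditions with $W=1$.*

*Proof.* Let $L=\lceil2g^{-1}\log(1/g)\rceil$ and $Q=L+2\le5g^{-1}\log(1/g)$. The states are the angles $\alpha=2\pi i/Q$, with probabilities $(1+\frac12\cos\alpha)/Q$. Risky arm $b$ has mean $\frac12+\frac14\sin(\alpha+\theta_b)$, where $\theta_b=\pm\epsilon$ according to its sign.

The uniform measure on this grid integrates trigonometric polynomials of degree less than $Q$ exactly. The probability of any observation sequence of length at most $L$ is a trigonometric polynomial in $\alpha$ of degree at most $L$. For episodes of such length, we may therefore replace the law of $\alpha$ by the density $\varphi(\alpha)=(1+\frac12\cos\alpha)/(2\pi)$ on the circle.

In particular, the expected reward is $\frac12+\frac1{16}\sin\theta_b$. This gives Condition A.2 with $w=\sin(\epsilon)/(16\epsilon)\ge1/32$.

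A flip changes $\theta_b$ by $h=2\epsilon$. If we reveal $\alpha$, each pull of $b$ contributes at most $h^2/3$ to the divergence, and other pulls contribute nothing. This proves the first bound in (A.1).

For the second, condition on the episode length $E$. If $E\le L$, pass to the density $\varphi$ and reveal $\alpha+\theta_b$ instead. Its two laws have $\chi^2$ divergence at most $(h/2)^2/(1/2)=h^2/2$. Given this angle, the flip leaves the mean of arm $b$ unchanged and moves each other risky mean by at most $h/4$. The divergence is thus at most $h^2/2+(h^2/3)\,\mathbb E[N_{-b}\mid E]$.

If $E>L$, use the earlier bound $h^2E/3$. Since
$$\mathbb E[E\,\mathbf 1(E>L)]=(1-g)^L(L+1/g)\le g^2(L+1/g)\le2,$$
averaging over $E$ proves (A.1). □

### A.4 A GADGET OF CONSTANT SIZE

The size of the dial grows with the mixing time. We now avoid this by letting a random time play the role of the random angle.

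The *clock* draws a fair bit $\xi$ and then moves through five states,
$$\mathsf A_1\to\mathsf A_2\to\mathsf A_3\to\mathsf S\to\mathsf B.$$
It leaves each $\mathsf A_i$ with probability $g$ per round, spends exactly one round in $\mathsf S$, and then stays in $\mathsf B$. Every risky arm pays $\xi$ in the states $\mathsf A_i$ and $1-\xi$ in $\mathsf B$. In $\mathsf S$, risky arm $b$ has mean $\theta_b\in[1/4,3/4]$. Counting both values of $\xi$ and the two age-1 duplicates, each copy has twelve states.

The reward in $\mathsf S$ looks exactly like a reward from just before or just after the switch. Changing $\theta_b$ therefore moves the apparent switching time by a fraction of a round, while that time is spread over about $1/g$ rounds.

Let $H$ be the age at which the uninterrupted clock is in $\mathsf S$. Its law is
$$f(n)=\binom{n-2}2g^3(1-g)^{n-4}\quad(n\ge4),\qquad f(n)=0\quad(n\le3).$$

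**Lemma A.7.** *We have $f(n)\le g\,\mathbb P(H\ge n)$ and*
$$\sum_{n\ge4}\frac{(f(n)-f(n-1))^2}{f(n)+f(n-1)}\le11g^2.\tag{A.3}$$
*Moreover, for $t\ge7/g$,*
$$\mathbb E\big[f(n_t)\mathbf 1(n_t\le7/g)\big]\ge cg.\tag{A.4}$$

*Proof.* The value $f(n)$ is $g$ times the probability of being in $\mathsf A_3$ at age $n-1$, which gives the first claim.

The term $n=4$ of (A.3) is $g^3$. For $n\ge5$, we have $f(n)/f(n-1)=(1-g)(n-2)/(n-4)$, which is within $g+2/(n-4)$ of 1. The $n$th term is therefore at most $f(n-1)\big(2g^2+8/(n-4)^2\big)$. Since $f(n-1)\le(n-4)^2g^3(1-g)^{n-5}$, these terms sum to at most $10g^2$.

For (A.4), note that $\mathbb P(n_t=n)\ge g(1-g)^{n-1}$ for $n\le t$. Also $\mathbb E[H-1]=3/g$, so $H-1\le6/g$ with probability at least $1/2$. The left side of (A.4) is thus at least $\frac g2(1-g)^{6/g}\ge\frac g24^{-6}$. □

**Lemma A.8 (clock).** *For any policy and any fixed episode length, changing $\theta_b$ by $h$ within $[1/4,3/4]$ gives*
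$$D_{KL}[P\|P']\le h^2\min\big\{8g\,\mathbb E_PN_b,\ 176g^2+16g\,\mathbb E_PN_{-b}\big\}.\tag{A.5}$$

*Proof.* Condition on $\xi$, the policy's random seed, and the rewards of all non-risky arms. Follow the policy along the branch on which every risky pull returns $\xi$. This fixes ages $t_1<\dots<t_l$ of risky pulls, and the arms $b_1,\dots,b_l$ pulled at those ages.

Once a risky pull returns $1-\xi$, all later risky pulls do. The observations are therefore determined by the first index $I$ at which this happens, with $I=l+1$ if it never does.

Let $\kappa_i\in\{\theta_{b_i},1-\theta_{b_i}\}$ be the probability that arm $b_i$ pays $\xi$ in $\mathsf S$. Then
$$G_i:=\mathbb P(I>i)=\mathbb P(H>t_i)+\kappa_if(t_i).$$
Set $t_0=0$, $t_{l+1}=\infty$, $f(\infty)=0$, $G_0=1$ and $G_{l+1}=0$. Since $\kappa_i\in[1/4,3/4]$, under either parameter we have
$$\mathbb P(I=i)=G_{i-1}-G_i\ge\frac{F_i}4,\qquad F_i:=\sum_{n=t_{i-1}}^{t_i}f(n).$$

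Let $e_i=\mathbf 1(b_i=b)$. The change of parameter moves $G_i$ by $\pm he_if(t_i)$, with the same sign for all $i$. Hence
$$D_{KL}\le\chi^2\le4h^2\mathcal E(e),\qquad \mathcal E(e):=\sum_{i=1}^{l+1}\frac{\big(e_{i-1}f(t_{i-1})-e_if(t_i)\big)^2}{F_i}.\tag{A.6}$$
Terms with $F_i=0$ are omitted, and the values of $e_0,e_{l+1}$ do not matter.

For any binary vector $e$, the $i$th term of $\mathcal E(e)$ is at most $e_{i-1}f(t_{i-1})+e_if(t_i)$. Also $f(t_i)\le g\,\mathbb P(H\ge t_i)\le gG_{i-1}$, and the policy reaches pull $i$ of this branch with probability $G_{i-1}$. Applying this to $e$ and to $\mathbf 1-e$ gives
$$\mathcal E(e)\le2g\,\mathbb E_PN_b,\qquad\mathcal E(\mathbf 1-e)\le2g\,\mathbb E_PN_{-b}.$$

For the constant vector, Cauchy–Schwarz gives
$$\big(f(t_i)-f(t_{i-1})\big)^2\le2F_i\sum_{t_{i-1}<n\le t_i}\frac{(f(n)-f(n-1))^2}{f(n)+f(n-1)},$$
with $0/0=0$. So $\mathcal E(\mathbf 1)\le22g^2$ by (A.3). Finally, $\mathcal E$ is a nonnegative quadratic form, so $\mathcal E(e)\le2\mathcal E(\mathbf 1)+2\mathcal E(\mathbf 1-e)$. Substitute these bounds into (A.6) and average over the conditioning. □

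For $\epsilon\le g/4$, take $\theta_b=\frac12\pm\epsilon/g$. Since $\xi$ is fair, the expected reward of risky arm $b$ at age $n$ is $\frac12+(\theta_b-\frac12)f(n)$. By (A.4) and (A.5), the clock satisfies both conditions with $w=f/g$ and $W=1/g$.

### A.5 FINAL LOWER BOUNDS

*Proof of the lower bound in Theorem 1 and of Theorem 2(ii).* In the second case, set $d=Z$. The minimax regret is nondecreasing in $T$ and is at least $1/2$ at $T=1$, so we may assume $T\ge512$. Since $\min\{T,A+B\}\le\min\{T,A\}+\min\{T,B\}$, it suffices to treat the two summands separately.

**First summand.** Use the coin with $k=1$, $J=\min\{\lfloor d/8\rfloor,\lfloor T/32\rfloor\}$ and $g=\max\{\gamma,16J/T\}$. The model has $6J+2\le d$ states. Lemma A.4 gives regret at least
$$c\min\{\sqrt{J\tau T},\,T/4\},$$
which is at least a constant times $\min\{T,\sqrt{d\tau T}\}$.

**Second summand.** Use $k=\lfloor K/2\rfloor$ and the selector with $\Delta=1/4$. With duplicates, it occupies at most $4\lceil8\log K\rceil\le d/2$ states.

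- For Theorem 1, use $J=\lfloor d/4\rfloor$ dials and set $q=3$. For every $g\ge\gamma$, the belief dimension is at most $d$ and there are at most $5d\tau\log\tau$ states.
- For Theorem 2(ii), use $J=\lfloor Z/24\rfloor$ clocks and set $q=5$. There are at most $Z$ states.

If $M>T/512$, decrease $J$, and then $k$ if necessary, until $T/1024\le M\le T/512$. Put
$$g=\max\{\gamma,(16M/T)^{1/q}\}\le1/2.$$
Then $T\ge16M/g^q$. This gives both horizon conditions of Lemma A.4, and also $\epsilon\le g/4$. The regret is therefore at least a constant times
$$\sqrt{MT/g}=\min\Big\{\sqrt{M\tau T},\ \sqrt{MT}\,\big(T/(16M)\big)^{1/(2q)}\Big\}.$$
If $M$ was decreased, this is at least $T/32$. Otherwise $M\ge cKd$, and the second expression is of order $M^{1/3}T^{2/3}$ for $q=3$ and $M^{2/5}T^{3/5}$ for $q=5$. □

*Proof of Theorem 2(i).* Use the two-state selector, $k=\lfloor K/2\rfloor$, $J=\lfloor(Z-4)/12\rfloor$ clocks, and $g=\gamma$. There are at most $Z$ states, and $cKZ\le M\le KZ/24$. The assumption $T\ge K^5Z\tau^5$ implies $T\ge16M/g$, $T\ge Mk^4/g^5$ and $\epsilon\le g/4$. Lemma A.4 gives the claim. □

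## B DERIVATION OF THE UPPER BOUND IN THEOREM 1

Appendix B.1 shows that well-separated rounds behave like an i.i.d. linear bandit. Appendices B.2 and B.3 analyze the two options described in the introduction: accepting one sample per mixing time, and paying to test every arm.

### B.1 THINNING THE BELIEF SEQUENCE

We use two standard contraction properties. First, the chain has a unique stationary law $\rho$, and after $\ell$ steps any initial law is within $(1-\gamma)^\ell$ of $\rho$ in total variation. Second, suppose two filters start from priors $\nu,\nu'$ and process $\ell$ contexts generated under $\nu$. Then their posteriors satisfy
$$\mathbb E\,D_{KL}[\nu_\ell\|\nu'_\ell]\le(1-\gamma)^\ell D_{KL}[\nu\|\nu'].\tag{B.1}$$
This is due to Boyen and Koller [1998]; see also Nelson et al. [2022, Eq. (C.16)].

Set $\ell=\lceil3\tau\Lambda\rceil$, so that $(1-\gamma)^\ell\le(KZT)^{-3}$. For $t>2\ell$, let $\tilde p_t$ be the filter that starts from $\rho$ at time $t-\ell$ and processes $x_{t-\ell+1:t}$. On windows of zero likelihood, set $\tilde p_t=\rho$. Let $(\tilde p,r)$ have the law of $(\tilde p_t,r_t(\cdot))$ under the stationary chain. Then $\mathbb E[r(a)\mid\tilde p]=\tilde p^\top\mu^{(a)}$.

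**Lemma B.1.** *We have $\tilde p\in V$ almost surely, and $\mathbb E\|\tilde p_t-p_t\|_1\le4/T$. Along any fixed set of rounds in $(2\ell,T]$ spaced at least $2\ell$ apart, the pairs $(\tilde p_t,r_t(\cdot))$ are jointly within $T(KZT)^{-3}$ in total variation of i.i.d. copies of $(\tilde p,r)$.*

*Proof.* The unnormalized filter over a window is linear in its prior. When the prior is the law of $z_s$, it is almost everywhere a multiple of $\mathbb E[p_{s+\ell}\mid x_{s+1:s+\ell}]$, and so lies in $V$. Letting $s\to\infty$ proves the first claim.

Let $q_t=\mathbb P(z_t=\cdot\mid z_{t-\ell},x_{t-\ell+1:t})$. Apply (B.1) with the point mass at $z_{t-\ell}$ and with $p_{t-\ell}$ as priors. Their expected divergence is a conditional entropy, so it is at most $\log Z$. Pinsker's inequality gives
$$\mathbb E\|q_t-p_t\|_1\le\sqrt{2(KZT)^{-3}\log Z}\le1/T.\tag{B.2}$$
The same argument bounds $\mathbb E\|q_t-\tilde p_t\|_1$ by $1/T$ under the stationary law. Passing to the actual law adds at most $2(1-\gamma)^\ell$. This proves the second claim.

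For the third, given all earlier selected rounds, the law of $z_{t-\ell}$ is within $(1-\gamma)^\ell$ of $\rho$. Couple the windows one at a time and add the errors. □

If $a_t$ uses no reward later than round $t-\ell$, the Markov property gives $\mathbb E\,r_t(a_t)=\mathbb E\,q_t^\top\mu^{(a_t)}$ for $t>\ell$. Eq. (B.2) holds for all such $t$, and earlier actions use no rewards. Expected realized regret then differs from (1) by at most 1. Both algorithms below use only rewards that are at least $2\ell$ rounds old, which proves the claim about delays in Section 4.

**Regression estimates.** For a set of samples $(\tilde p_i,r_i)$ from arm $a$, define
$$B=Z^{-1}I+\sum_i\tilde p_i\tilde p_i^\top,\qquad\hat\mu=B^{-1}\sum_i\tilde p_ir_i,\qquad\beta=1+\sqrt{2\Lambda}.$$
Suppose that, conditionally on the features and a query $p$, the rewards are independent with means $\tilde p_i^\top\mu^{(a)}$. Then, with probability at least $1-2e^{-4\Lambda}$,
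$$|p^\top(\hat\mu-\mu^{(a)})|\le\beta\|p\|_{B^{-1}}.\tag{B.3}$$
Indeed, the bias is at most $\|p\|_{B^{-1}}$ because $\|\mu^{(a)}\|_2^2\le Z$. The squared noise coefficients sum to at most $\|p\|_{B^{-1}}^2$, so Hoeffding's inequality applies.

### B.2 BOUND FOR LONG HORIZONS

Play arbitrarily for $2\ell$ rounds. Then run a separate copy of the following procedure on each residue class modulo $2\ell$.

> **Algorithm 1.** Keep a separate regression $(B_{s,a},\hat\mu_{s,a})$ for each level $s\ge1$ and arm $a$. On receiving $p=\tilde p_t$, set $s=1$, make all arms active, and repeat:
>
> 1. If an active arm $a$ has $\beta\|p\|_{B_{s,a}^{-1}}>2^{-s}$, play the first such arm, add the sample to regression $(s,a)$ only, and end the round.
> 2. Otherwise, deactivate every arm whose prediction $p^\top\hat\mu_{s,a}$ is more than $2^{1-s}$ below the best active prediction, and increase $s$ by one.

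The loop stops at the first empty level at the latest, since $Z\|p\|_2^2\ge1$.

**Lemma B.2.** *This policy has $\mathcal R(T)\le C\Lambda\sqrt{Kd\ell T}$.*

*Proof.* First consider one copy run on $n\le T$ i.i.d. pairs, with gaps computed at $\tilde p$. Given all features, the rounds stored at level $s$ are determined by rewards stored at lower levels. Conditionally on those rewards, (B.3) applies at level $s$. By a union bound, it holds for all rounds, levels and arms with probability at least $1-1/T$.

On this event the best arm is never deactivated, and an arm played at level $s$ has gap at most $8\cdot2^{-s}$. Each sample added to $(s,a)$ multiplies $\det(ZB_{s,a})$ by at least $1+4^{-s}/\beta^2$. This determinant starts at 1 and, since the features lie in $V$, never exceeds $(1+ZT)^d$. So regression $(s,a)$ receives at most $2\beta^24^sd\Lambda$ samples.

Splitting the levels at $2^{-s}=\eta$ bounds the regret by $8\eta n+32Kd\beta^2\Lambda/\eta$. For the best $\eta$, this is at most $C\Lambda\sqrt{Kdn}$.

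Summing over the $2\ell$ copies gives $C\Lambda\sqrt{Kd\ell T}$. The failure events and the approximations in Lemma B.1 cost $O(1)$ in total. The initial rounds cost at most $\min\{T,2\ell\}\le\sqrt{2\ell T}$. □

### B.3 BOUND FOR SHORTER HORIZONS

> **Algorithm 2.** Fix an integer $D\ge\max\{2\ell,K\}$, and divide time into blocks $0,1,2,\dots$ of length $D$.
>
> 1. In the $a$th round of each block, for $a\le K$, play arm $a$.
> 2. In the other rounds of block $i\ge2$, fit one regression per arm to its forced samples from blocks $1,\dots,i-2$. Clip the predictions at $\tilde p_t$ to $[0,1]$ and play a maximizer.
>
> All remaining actions are arbitrary.

**Lemma B.3.** *This policy has $\mathcal R(T)\le KT/D+C\Lambda\sqrt{dDT}$.*

*Proof.* Fix a greedy round $t$ in block $i$, and an arm $a$. By Lemma B.1, we may treat $\tilde p_t$ and this arm's $i-2$ samples as i.i.d., at a cost of $T(KZT)^{-3}$ in probability.

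Form $\kappa=\lceil3\Lambda\rceil$ disjoint batches of $n=\lfloor(i-2)/\kappa\rfloor$ samples each. Let $B'$ be the regression matrix of one batch, and define
$$\psi(p)=\mathbb E\min\{1,\|p\|^2_{B'^{-1}}\}.$$
This function is the same for all arms. By the Sherman–Morrison formula,
$$\min\{1,\|p\|^2_{B'^{-1}}\}\le2\|p\|^2_{(B'+pp^\top)^{-1}}.$$
The squared norms of $n+1$ features in the inverse of their joint regression matrix sum to at most $d$. By exchangeability,
$$\mathbb E\,\psi(\tilde p)\le\frac{2d}{n+1}\le\frac{2d\kappa}{i-1}.$$

Given the query $p$, each batch independently satisfies $\min\{1,\|p\|^2_{B'^{-1}}\}\le2\psi(p)$ with probability at least $1/2$. The arm's full matrix dominates every batch matrix, so it satisfies the same inequality except with probability $2^{-\kappa}$.

Combine this with (B.3) and take a union bound over arms. With probability at least $1-C/T$, every clipped prediction has error at most $\beta\sqrt{2\psi(\tilde p_t)}$. The expected regret in round $t$ is therefore at most $C\Lambda\sqrt{d/(i-1)}+C/T$.

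Summing over greedy rounds gives $C\Lambda\sqrt{dDT}$. The first two blocks cost at most $\sqrt{2DT}$, and the later forced rounds cost at most $KT/D$. □

*Proof of the upper bound in Theorem 1.* If $T<Kd$, then $\Gamma=T$ and there is nothing to prove. Otherwise take $D=\max\{2\ell,\lceil(K^2T/d)^{1/3}\rceil\}$, which is at least $K$. Lemma B.3 gives
$$\mathcal R(T)\le C\Lambda^{3/2}\big(\sqrt{d\tau T}+(Kd)^{1/3}T^{2/3}\big),$$
while Lemma B.2 gives $C\Lambda^{3/2}\sqrt{Kd\tau T}$. Run the algorithm with the smaller bound, and recall that $\mathcal R(T)\le T$. □

## C DERIVATION OF THEOREM 3

We use one clock with $g=\gamma$. A continuous label supplies the margin condition, and a rare extra signal makes the design matrices nonsingular.

### C.1 CONSTRUCTION AND REGULARITY

Episodes are as in Appendix A.1, with a label $y$ that is uniform on $[0,1]$. With probability $1/2$, the episode runs the clock. Otherwise, its state is a fixed $\mathrm{Bernoulli}(y)$ bit. With duplicates, there are $12+4=16$ states.

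On the clock, arm 1 is risky with parameter $\theta$, and arm 2 has mean $1/2$. On the bit states, arm 1 has mean $1/2$, and arm 2 pays the bit.

Independently in each round, with probability $\zeta=\gamma^3/6$, the context also contains a *signal* $i\in[16]$, drawn with probability proportional to $1+\mathbf 1(i=z_t)$. If the current episode has had no signal, then at age $n$,
$$p_t^\top(\mu^{(1)}-\mu^{(2)})=\tfrac12\big(y_\theta(n)-y\big),\qquad y_\theta(n)=\tfrac12+(\theta-\tfrac12)f(n).\tag{C.1}$$

*Proof of Theorem 3(i).* Condition on the age and on the times and values of the $s$ signals in the current episode. Each signal multiplies the weight of a hidden path by 1 or 2. The difference of expected rewards is therefore $A(y)/L(y)$, where $1\le L(y)\le2^s$ and $A$ is affine with slope at most $-1/2$.

The conditional density of $y$ is proportional to $L$, so it is at most $2^s$. The difference is thus at most $\epsilon$ in absolute value with conditional probability at most $4\epsilon\cdot4^s$. The age is stochastically dominated by a geometric variable, so
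$$\mathbb E\,4^s\le\frac{\gamma(1+3\zeta)}{1-(1-\gamma)(1+3\zeta)}\le2.$$
This proves the margin bound.

Now let $b$ be a signal-free belief at age 1 or 5. A single signal $i$ in the current round turns it into a multiple of $b+b_i\mathbf e_i$, where $\mathbf e_i$ is the $i$th coordinate vector. With or without this signal, the clock states contribute at most $\frac1{16}+\frac18$ to $|A(y)|$. The bit states contribute at least $1/4$ to $A(0)$ and at most $-1/4$ to $A(1)$.

Hence, in all these cases, arm 1 is strictly optimal for $y$ near 0, and arm 2 is strictly optimal for $y$ near 1. These events have positive limiting probability. For $0<y<1$, every state $i$ has $b_i>0$ at age 1 or age 5. So the range of each $\bar B^{(a)}$ contains every $\mathbf e_i$. □

### C.2 FINAL BOUND ON ERROR AND REGRET

*Proof of Theorem 3(ii).* Fix $t\ge2\tau^3$. Let $h=(500\gamma^3t)^{-1/2}\le1/4$, and compare $\theta$ with $\theta+h$. Condition on the age $n_t=n$, the current label $y$, and the absence of signals in the current episode. The law of these variables does not depend on $\theta$.

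By Lemma A.8, each signal-free episode contributes at most $176\gamma^2h^2$ to the divergence between the two histories. In any other episode, reveal the hidden path. At most one reward then depends on $\theta$, so the contribution is at most $6h^2$.

Under the conditioning, the expected number of episodes is at most $2+\gamma t$, and the expected number of signals is at most $\zeta t$. The conditional divergence is therefore at most $250\gamma^3th^2=1/2$. By Pinsker's inequality, the conditional total variation distance is at most $1/2$.

The two values of $p_t^\top\mu^{(1)}$ differ by $hf(n)/2$. So the two conditional mean squared errors sum to at least $h^2f(n)^2/16$.

For regret, suppose $y$ lies in the middle half of $[y_\theta(n),y_{\theta+h}(n)]$, which has probability $hf(n)/2$. By (C.1), the two parameters then have different optimal arms, each with gap at least $hf(n)/8$. After averaging over $y$, the two conditional regrets sum to at least $h^2f(n)^2/32$.

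For $n\le7/\gamma$, the episode is signal-free with probability at least $1-7\zeta/\gamma\ge1/2$. By (A.4) and Jensen's inequality,
$$\mathbb E\big[f(n_t)^2\mathbf 1(n_t\le7/\gamma)\big]\ge c\gamma^2.$$
Both unconditional sums are thus at least a constant times $h^2\gamma^2=1/(500\gamma t)$.

Integrating over $\theta\in[1/4,3/4-h]$ shows that the average squared error and the average regret in round $t$ are each at least $c/(\gamma t)$. Summing over $2\tau^3\le t\le T$ completes the proof. □
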